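\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Edge fluctuations under limited independence]{Edge fluctuations of eigenvalues of\\ Gaussian matrices with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
We determine how much independence is needed for the Gaussian fluctuations of eigenvalues close to the edge of the spectrum. Consider $n\times n$ Hermitian matrices whose entries are distributed as in the GUE but are only $d$-wise independent, and let $1\ll i\le n^{1-\varepsilon}$. The central limit theorem for the eigenvalue $\lambda_{n-i}$ holds for all such matrices if and only if $d\gg n^{1/3}i^{2/3}/\sqrt{\log i}$. For $1\ll a_n\ll\sqrt{\log i}$, the moderate deviation principle with speed $a_n^2$ and rate $x^2/2$ holds for all of them if and only if
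$$
d\gg \frac{n^{1/3}i^{2/3}}{\sqrt{\log i}}\Bigl(\frac1{a_n}+\frac{a_n}{\log\log i}\Bigr).
$$
The same thresholds hold for the eigenvalue counting function. The counterexamples are built by moving eigenvalues while keeping their first power sums fixed.}
\end{quote}

\section{Introduction}

In \cite{DE}, D\"oring and Eichelsbacher proved a moderate deviation principle (MDP) for eigenvalues of Wigner matrices close to the edge, complementing the central limit theorem (CLT) of Gustavsson \cite{Gu}. Their theorems make two kinds of assumptions: the atom distributions have the first moments of the Gaussian ones, and the entries are jointly independent. We ask how far the second assumption can be weakened. We construct examples that give a lower bound, and we show that the bound is sharp for Gaussian atoms.

Let $M_n=(Z_{jk})_{1\le j,k\le n}$ be a random Hermitian matrix and $W_n=M_n/\sqrt n$. In the Gaussian Unitary Ensemble (GUE) the entries $Z_{jk}$, $j\le k$, are independent, with law $N(0,1)_\C$ for $j<k$ and $N(0,1)_\R$ for $j=k$. The normalized GUE matrix is denoted by $W_n'$. We write
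$$W_n\in\mathcal G(n,d)$$
if the entries have these same laws and any $d$ of the $Z_{jk}$, $j\le k$, are independent. We say that $W_n$ {\it matches the GUE to degree $d$} if $\E p(W_n)=\E p(W_n')$ for every polynomial $p$ of degree at most $d$ in the real and imaginary parts of the entries. Every $W_n\in\mathcal G(n,d)$ has this property.

The eigenvalues of a Hermitian matrix $W$ are $\lambda_1(W)\le\dots\le\lambda_n(W)$. The number of them in a set $I$ is $N_I(W)$, and $N_y:=N_{[y,\infty)}$. Let $\varrho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$ be the semicircle density; we use the same letter for the measure. For a sequence $y=y_n\to2^-$ put
\begin{equation}\label{par}
s:=n\varrho([y,2]),\qquad \ell:=\log s,\qquad \sigma^2:=\frac{\ell}{2\pi^2},\qquad
Z_n(W):=\frac{N_y(W)-s}{\sigma}.
\end{equation}
If $s\to\infty$, then $Z_n(W_n')\to N(0,1)_\R$ in distribution \cite{Gu}. The assumptions on the atom distributions in such results have since been relaxed considerably; see \cite{Bo} for the edge and \cite{BLZ} for Gaussian tail bounds in the bulk. These works keep the entries jointly independent.

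\section{Global moderate deviations under limited independence}

Given $a=a_n\to\infty$, we say that $(X_n/a_n)_n$ {\it satisfies the MDP} if it satisfies the large deviation principle with speed $a_n^2$ and rate function $x^2/2$, see \cite{DZ}. By \cite[Theorem 2.1]{DE} and (G2) below, this holds for $X_n=Z_n(W_n')$ whenever $1\ll a_n\ll\sqrt\ell$. Here $u_n\ll v_n$ means $u_n/v_n\to0$.

Matrices with $d$-wise independent signs were studied by Soloveychik, Xiang and Tarokh \cite{SXT}, who obtained the semicircle law for $d$ of order $\log n$. Soloveychik and Tarokh \cite{ST} bounded their norm with precision $n^{-\min(\rho,2/3)}$, up to logarithms, when $d\ge n^\rho$. Local universality is known for correlated entries under decay assumptions on the joint cumulants \cite{EKS}. Lagarias and Rodgers \cite{LR} studied lattice point processes that agree with the sine process on band-limited test functions, which is close in spirit to our examples. We know of no earlier bound, in either direction, on the independence needed for Gustavsson's CLT or for the MDP.

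Put
\begin{equation}\label{dstar}
L:=n^{1/3}s^{2/3},\qquad
d^*(s,a):=\frac{L}{\sqrt{\ell}}\Bigl(\frac1a+\frac a{\log\ell}\Bigr).
\end{equation}

\begin{theorem}\label{main}
Fix $\varepsilon\in(0,1)$ and assume $1\ll s\le n^{1-\varepsilon}$. Let $(d_n)_n$ be positive integers.
\begin{enumerate}
\item $Z_n(W_n)\to N(0,1)_\R$ holds for every sequence $W_n\in\mathcal G(n,d_n)$ if and only if $d_n\gg L/\sqrt\ell$.
\item Let $1\ll a_n\ll\sqrt\ell$. Then $(Z_n(W_n)/a_n)_n$ satisfies the MDP for every sequence $W_n\in\mathcal G(n,d_n)$ if and only if $d_n\gg d^*(s,a_n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The threshold is not monotone in $a_n$. It is smallest at $a_n=\sqrt{\log\ell}$. For $1\ll a_n\ll\log\ell$ the MDP needs less independence than the CLT, so there are matrices that satisfy this MDP and violate the CLT.

The MDP holds on $\mathcal G(n,d_n)$ in the whole range $1\ll a_n\ll\sqrt\ell$ of \cite{DE} if and only if
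$$\liminf_{n\to\infty}\ \frac{d_n\log\log s}{n^{1/3}s^{2/3}}>0 .$$
Indeed, $d^*(s,a_n)\ll L/\log\ell$ throughout the range. Conversely, if $\delta_n=d_n\log\ell/L\to0$ along a subsequence, then $a_n=\max(\delta_n\sqrt\ell,\ell^{1/4})$ gives $d^*(s,a_n)\ge d_n$ along it.
\end{remark}

The lower bounds come from the following example.

\begin{theorem}\label{example}
For $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If $1\ll s\le n^{1-\varepsilon}$, $1\ll K\le\ell$ and $1\le d\ll L$, then there are $W_n\in\mathcal G(n,d)$ such that, uniformly in $z\in\R$,
\begin{equation}\label{lower}
P\bigl(N_y(W_n)\ge z+K\bigr)\ \ge\ \ell^{-15\lfloor C_\varepsilon dK/L\rfloor}\Bigl(P\bigl(N_y(W_n')\ge z\bigr)-o(1)\Bigr).
\end{equation}
\end{theorem}

Thus the counting function can be shifted by a constant multiple of $L/d$ with probability close to one. For larger shifts, the exponent in \eqref{lower} is linear in $K$, whereas the Gaussian exponent is quadratic.

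\begin{proof}[Proof of necessity in Theorem \ref{main}]
In case (1) put $a=1$, so that $d^*\sim L/\sqrt\ell$. Suppose that $d\gg d^*$ fails. Then there is a constant $C_0$ such that, along a subsequence, either $d\le C_0L/(a\sqrt\ell)$ throughout, or $a\to\infty$ and $d\le C_0La/(\sqrt\ell\log\ell)$ throughout. Along this subsequence apply Theorem \ref{example} with $z=s$ and $K=xa\sigma$, where $x>0$ is fixed. For the remaining $n$ take the GUE.

In the first case choose $x$ so small that the integer part in \eqref{lower} vanishes. Then $P(Z_n\ge xa)\ge\frac12-o(1)$, which contradicts the CLT, respectively the MDP. In the second case $P(Z_n\ge xa)\ge\frac13\exp(-15C_\varepsilon C_0xa^2)$. This contradicts the MDP if $x>30C_\varepsilon C_0$.
\end{proof}

We now fix notation and list the facts about the GUE that we use. In Sections 3 and 4 we assume only $1\ll s\ll n$. The letters $c,C$ denote positive constants, and $n$ is large. Write
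$$y=2\cos\vartheta,\qquad \eta:=\frac1{n\vartheta}.$$
In the variable $x=2\cos\theta$ the semicircle law is $\frac2\pi\sin^2\theta\,d\theta$. Hence
\begin{equation}\label{scales}
s\asymp n\vartheta^3,\qquad L\asymp n\vartheta^2,\qquad L\eta\asymp\vartheta,\qquad L\vartheta\asymp s,
\end{equation}
and the mean eigenvalue spacing at $y$ is asymptotic to $\pi\eta$. The norm $\|\cdot\|_m$ is the $L^m$ norm under the GUE.

\begin{itemize}
\item[(G1)] For every Borel set $I$, $N_I(W_n')$ is distributed as a sum of independent Bernoulli variables \cite{HKPV}. The inequalities of Bernstein and Chernoff therefore give
$$\|N_I-\E N_I\|_m\le C\bigl(\sqrt{m\V(N_I)}+m\bigr),\qquad \|N_I\|_m\le C(\E N_I+m),$$
and $P(N_I\le\E N_I/4)\le e^{-\E N_I/4}$.
\item[(G2)] $|\E N_I(W_n')-n\varrho(I)|\le C$ for all intervals $I$ \cite{GT}.
\item[(G3)] $\V(N_y(W_n'))\sim\sigma^2$, and $Z_n(W_n')$ obeys the CLT and the MDP stated above \cite{Gu,DE}.
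\item[(G4)] There is $v_0>0$ such that, for $m\ge1$ and $z=x+\mathrm iv$ with $|x|\le2$ and $0<|v|\le v_0$,
$$\Bigl\|\tr(W_n'-z)^{-1}-n\int\frac{\varrho(du)}{u-z}\Bigr\|_m\le\frac{C\sqrt m}{|v|}.$$
This is \cite[Theorem 1.1 and Remark 1.3]{BMP}.
\item[(G5)] $P(\|W_n'\|\ge2+u)\le Ce^{-cnu^{3/2}}$ for $u\ge0$. See \cite{LeR} for $u\le2$; for larger $u$ this follows from Gaussian concentration.
\end{itemize}

\section{Universal moderate deviations above the threshold}

We prove sufficiency in Theorem \ref{main} for every $W_n$ that matches the GUE to degree $d$. Approximation from above and below by polynomials is the usual tool for limited independence, see \cite{BGP,DGJSV}. That polynomials of degree about $n^{1/3}$ resolve the edge is familiar from \cite{FS}.

Put $R=2+\vartheta^2$, $R'=2+\vartheta^2/2$ and $T_0=L\ell^{-3}$. Write $y=R\cos\phi_0$, so that $\phi_0\sim\sqrt2\,\vartheta$. Call $f$ a {\it $T$-bump} if
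$$\Bigl|\frac{d^k}{d\phi^k}f(R\cos\phi)\Bigr|\le CT^k(1+T|\phi-\phi_0|)^{-6},\qquad \phi\in[0,\pi],\quad k=0,1,2 .$$
Let $S(f)=\sum_{|\lambda_j|\le R}f(\lambda_j)-n\int f\,d\varrho$.

\begin{lemma}\label{bump}
Let $1\le m\le\ell$.
\begin{enumerate}
\item If $T_0\le T\le L$ and $f$ is a $T$-bump, then $\|S(f)\|_m\le C\sqrt m$ and $n\int|f|\,d\varrho\le CL/T$.
\item If $f$ is a polynomial of degree at most $T$, $|f|\le C$ on $[-2,2]$, and $mT\ll L$, then $\bigl\|\sum_{|\lambda_j|>R'}|f(\lambda_j)|\bigr\|_m\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) First let $\psi$ be supported in a subinterval of $[-2,2]$ of length $w\le v_0$, with $|\psi^{(k)}|\le w^{-k}$ for $k\le2$. Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The extension $\tilde\psi(x+\mathrm iv)=(\psi(x)+\mathrm iv\psi'(x))\chi(v/w)$ is supported on a set of area $2w^2$ and satisfies $|\bar\partial\tilde\psi|\le C|v|/w^2$. The Helffer--Sj\"ostrand formula and (G4) give $\|S(\psi)\|_m\le C\sqrt m$.

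On $|\phi-\phi_0|\le\vartheta/10$ we have $R\cos\phi<2$ and $|dx/d\phi|\asymp\vartheta$. Also $T\vartheta\ge cs\ell^{-3}\to\infty$. A partition of unity of mesh $1/T$ in $\phi$ therefore writes
$$f=C\sum_r(1+|r|)^{-6}\psi_r+f_\infty .$$
Here the $\psi_r$ are as above with $w\asymp\vartheta/T$ and $n\int|\psi_r|\,d\varrho\le CL/T$, and $|f_\infty|\le C(T(\vartheta+\phi))^{-6}$. By (G1) and (G2), the number of eigenvalues with $\phi\le2^k\vartheta$ has $L^m$ norm at most $C8^ks$. So $f_\infty$ contributes at most $Cs(T\vartheta)^{-6}=o(1)$ to both quantities.

(2) Chebyshev's growth bound gives $|f(x)|\le Ce^{T\sqrt u}$ for $|x|=2+u$. For $u\ge\vartheta^2/2$ we have $mT\sqrt u\ll nu^{3/2}$. By H\"older's inequality, (G1), (G2) and (G5), the norm in question is at most
$$C\,\|N_{\{|x|>2\}}\|_{2m}\,e^{-cs/m}\le C\ell e^{-cs/\ell}\to0.\qedhere$$
\end{proof}

Fix an even Schwartz function $\mathcal K\ge0$ with integral one and Fourier transform supported in $[-1,1]$. Let $\mathcal B=(1+|\cdot|)^{-6}*\mathcal K$. Define
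\begin{align*}
q_T(R\cos\phi)&=\int 1\{\cos(\phi-u/T)\ge\cos\phi_0\}\,\mathcal K(u)\,du,\\
b_T(R\cos\phi)&=\sum_{\pm}\sum_{k\in\mathbb Z}\mathcal B\bigl(T(\phi\pm\phi_0+2\pi k)\bigr).
\end{align*}
The right-hand sides are even trigonometric polynomials of degree at most $T$. Thus $q_T$ and $b_T$ are polynomials of degree at most $T$, and they are bounded by $C$ on $[-R,R]$. By the decay of $\mathcal K$, the functions $b_T$ and $q_T-q_{T'}$, for $T/2\le T'\le T$, are $T$-bumps, and
\begin{equation}\label{sand0}
|q_T-1_{[y,\infty)}|\le Cb_T\quad\text{on }[-R,R].
\end{equation}
Put $X_T=\tr q_T(W)-n\int q_T\,d\varrho$ and $Y_T=\tr b_T(W)-n\int b_T\,d\varrho$. For $T_0\le T\le L$ we get
\begin{equation}\label{sand}
|N_y(W)-s-X_T|\le C\bigl(L/T+|Y_T|\bigr)\quad\text{whenever }\|W\|\le R .
\end{equation}
There are $O(\log\ell)$ dyadic scales between $T_0$ and $L$. So Lemma \ref{bump} yields
\begin{equation}\label{high}
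\|Y_T\|_m+\|X_T-X_{T_0}\|_m\le C\sqrt m\,\log\ell\qquad(m\le\ell,\ mT\ll L).
\end{equation}
Likewise, \eqref{sand0} with $T=L$ and Lemma \ref{bump}(1) give $\|N_{[y,R]}-s-S(q_{T_0})\|_m\le C\sqrt m\log\ell$. Combining this with (G1)--(G3), and with Lemma \ref{bump}(2) for $f=1$ and $f=q_{T_0}$, we find
\begin{equation}\label{low}
\|X_{T_0}/\sigma\|_m\le C_1\sqrt m\qquad(m\le\ell).
\end{equation}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Again put $a=1$ in case (1). Let $W_n$ match the GUE to degree $d\gg d^*$. Since $d^*\ge L/\ell$, we have $\ell T_0\ll d$.

{\it Step 1: the norm.} Let $k=\lfloor T_0\rfloor$ and define a nonnegative polynomial $e$ by
$$e(R'\cos\phi)=\Bigl(\frac{\sin k\phi}{k\sin\phi}\Bigr)^4.$$
On $[-R',R']$ we have $e\le\min(1,(k\sin\phi)^{-4})$. The GUE has on average at most $C8^js$ eigenvalues with $\sin\phi\le2^j\vartheta$. With Lemma \ref{bump}(2) this gives $\E\tr e(W_n)=\E\tr e(W_n')\le Cs$. For $|x|\ge R$ we have $e(x)\ge\exp(ck\vartheta)\ge\exp(cs\ell^{-3})$. Hence $P(\|W_n\|>R)\le\exp(-\ell)$.

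{\it Step 2: reduction to degree $T_0$.} Let
$$\Omega=\min(d/d^*,\log\ell)^{1/3}\to\infty,\qquad T=\frac{\Omega L}{a\sqrt\ell}.$$
Let $m$ be an even integer between $\Omega(1+a^2/\log\ell)$ and twice this number. Then $T_0\le T\le L$ and $m\le\min(\ell,4\Omega a^2)$. Moreover $mT\le2\Omega^2d^*$, which is $o(d)$, and is $o(L)$ because $d^*\le2L/\log\ell$. So the bounds \eqref{high} on the $m$th moments hold for $W_n$ too. Since $L/T\ll a\sigma$, Step 1, \eqref{sand} and Markov's inequality give, for each $\delta>0$ and large $n$,
\begin{equation}\label{equiv}
P\bigl(|Z_n-X_{T_0}/\sigma|>\delta a\bigr)\le e^{-\ell}+2\ell^{-m/4}\le e^{-\ell}+2e^{-\Omega a^2/4}.
\end{equation}
This applies both to $W_n$ and to $W_n'$. By (G3), $X:=X_{T_0}/\sigma$ obeys the CLT, respectively the MDP, under the GUE. It remains to transfer this to $W_n$. The moments of $X$ up to order $m_0=2\lfloor\ell/2\rfloor$ are the same for both matrices.

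{\it Step 3: the transfer.} In case (1), the CLT for the GUE and \eqref{low} show that all moments of $X$ converge to the Gaussian moments. This proves the claim.

In case (2) let $\hat X=X\,1\{|X|\le eC_1\sqrt{m_0}\}$. Under both laws $P(\hat X\ne X)\le e^{-m_0}$, and $m_0\gg a^2$. Fix $\xi\ne0$ and let $p(X)=\sum_{k\le m_0/2}(\xi aX)^k/k!$. By \eqref{low}, under both laws,
$$\bigl(\E p(X)^2\bigr)^{1/2}\le\sum_{k\ge0}\frac{(C_1|\xi|a\sqrt{2k})^k}{k!}\le e^{C_\xi a^2}.$$
On $\{\hat X=X\}$ we have $|\xi aX|=o(m_0)$, so $p(X)-e^{\xi aX}=o(1)$ uniformly there. By the Cauchy--Schwarz inequality,
$$\E e^{\xi a\hat X}=\E p(X)+o(1)$$
under both laws, and $\E p(X)$ is the same for both. Under the GUE, Varadhan's lemma \cite[Theorem 4.3.1]{DZ} gives $a^{-2}\log\E e^{\xi a\hat X}\to\xi^2/2$; its moment condition is the bound just proved, used at $2\xi$. The same limit therefore holds for $W_n$. The G\"artner--Ellis theorem gives the MDP for $\hat X/a$. By \eqref{equiv} and exponential equivalence it holds for $Z_n(W_n)/a$.
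\end{proof}

\section{Moving eigenvalues below the threshold}

In this section we construct a matrix that matches the GUE to a high degree and has too many eigenvalues above $y$. Let $\gamma$ denote the law of $W_n'$.

\begin{proposition}\label{prop}
There is an absolute constant $c_3>0$ such that the following holds. Let $1\ll K\le\ell$ and $J=\lfloor c_3L/K\rfloor$. Let $D$ be an integer with $J\le D\ll L$, and put $m=\lfloor D/(J+1)\rfloor$. Then there are unitarily invariant probability measures $\nu$ and $\nu_1$ with these properties.
\begin{enumerate}
\item $\nu$ matches the GUE to degree $D$, $\ \nu\ge\ell^{-15m}\nu_1$, and $\|d\nu/d\gamma\|_2\le e^D$.
\item A matrix $\widetilde W$ with law $\nu_1$ can be coupled with two normalized GUE matrices $W',W''$ so that $\|\widetilde W-W''\|\le C\ell^2\eta$ and
$$P\bigl(N_{y+\eta}(\widetilde W)\ge N_y(W')+K\bigr)\to1.$$
\end{enumerate}
\end{proposition}

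The proof needs two lemmas. In both, $D$ is any integer with $L\ell^{-2}\le D\ll L$, and $\alpha\in\{\vartheta/4,\vartheta/10\}$. Write $\theta(x)=\arccos(x/2)$ for the {\it angle} of $x$, and put
$$E_\alpha=\{x\in[-2,2]:\sin\theta(x)\ge\alpha\},\qquad \omega_D(x)=1+D|\theta(x)-\vartheta|.$$
Let $h=1/(2000D)$ and $\theta_r=\vartheta+rh$. Note that $1/L\ll h\ll\vartheta$. A {\it site} is an integer $r$ with $\theta_r\in[0,\pi]$ and $\sin\theta_r\ge\alpha$. Its {\it cell} is $\{x:|\theta(x)-\theta_r|\le h/8\}$.

By (G2) there is an absolute $c_1>0$ such that every cell contains on average at least $4\mu$ GUE eigenvalues, where $\mu=\lfloor c_1L/D\rfloor\to\infty$. Call a site $r$ {\it occupied} if $r\ne0$ and its cell contains at least $\mu$ eigenvalues. In that case let $B_r$ consist of the $\mu$ smallest indices of these eigenvalues. Put $k_r=\lceil\frac1{20}\log(2+|r|)\rceil$. Call the spectrum {\it $(D,\alpha)$-regular} if every site $r$ has at least $k_r$ occupied sites within distance $3k_r$.

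If regularity fails at $r$, then among $2k_r$ fixed nonzero sites within distance $3k_r$ of $r$, at least $k_r$ are unoccupied. Applying (G1) to the union of their cells, we get
\begin{equation}\label{reg}
P\bigl(\text{the GUE spectrum is not $(D,\alpha)$-regular}\bigr)\le\sum_r(4e^{-\mu})^{k_r}\to0 .
\end{equation}

The first lemma is a sampling inequality. Passing from a growth bound to a local Remez-type estimate is a classical scheme, compare \cite{Ko}. An averaged Green function compensates for the absence of samples near $\pm2$.

\begin{lemma}\label{sampling}
Let the spectrum be $(D,\alpha)$-regular. For each occupied $r$ let $\xi_r$ be any point with $|\theta(\xi_r)-\theta_r|\le h/4$. Then for all polynomials $q$ of degree at most $D$, all $x\in E_{2\alpha}$ and $k\in\{3,6\}$,
$$|q(x)|\le C\,\omega_D(x)^k\max_{r\text{ occupied}}|r|^{1-k}|q(\xi_r)| .$$
\end{lemma}

\begin{proof}
Let $\Gamma_\beta$ be the Green function of $\C\setminus E_\beta$ with pole at infinity, and let
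$$\Psi=\frac1\alpha\int_\alpha^{2\alpha}\Gamma_\beta\,d\beta.$$
Then $\Psi\ge0$, $\Psi=0$ on $E_{2\alpha}$, $\Psi$ is harmonic off $E_\alpha$, and $\Psi(z)=\log|z|+O(1)$ at infinity. For complex $\theta$ and $w=\sin\theta$, the gradient of $\theta\mapsto\Gamma_\beta(2\cos\theta)$ has length
$$\frac{|w|}{|\beta^2-w^2|^{1/2}}\le\Bigl(\frac{|w|}{|\beta-|w||}\Bigr)^{1/2}$$
almost everywhere. Its average over $\beta\in[\alpha,2\alpha]$ is at most $\sqrt2$ if $|w|\ge4\alpha$, and at most $4\sqrt2$ otherwise. So $\theta\mapsto\Psi(2\cos\theta)$ is $6$-Lipschitz on $\C$.

Let $Q$ be a polynomial of degree at most $4D$ and $F(\theta)=Q(2\cos\theta)$. By the maximum principle, $|Q|e^{-4D\Psi}$ attains its supremum over $\C$ at a point $2\cos\theta^*\in E_\alpha$. Consequently
$$\sup_{E_{2\alpha}}|Q|\le|F(\theta^*)|,\qquad |F(\theta)|\le|F(\theta^*)|\,e^{24D|\theta-\theta^*|}\quad(\theta\in\C).$$
Take a site $r$ with $|\theta_r-\theta^*|\le h$ and put $j=k_r$. By regularity, $j$ of the angles $\theta(\xi_{r'})$, with $|r'-r|\le3j$, lie within $5jh$ of $\theta^*$. They are $h/2$-separated. Interpolate $F$ at these angles. Hermite's remainder formula on the circle $|\theta-\theta^*|=25jh$ bounds the interpolation error at $\theta^*$ by
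$$4^{-j}e^{0.3j}|F(\theta^*)|\le\tfrac12|F(\theta^*)|.$$
The absolute values of the Lagrange coefficients at $\theta^*$ sum to at most
$$\sum_{l=1}^j\frac{(10j)^{j-1}}{(l-1)!\,(j-l)!}\le e^{20j}\le e^{20}(2+|r|).$$
Since $2+|r|\le C|r'|$ for all the sites $r'$ used, we obtain
\begin{equation}\label{unweighted}
\sup_{E_{2\alpha}}|Q|\le C\max_{r\text{ occupied}}|r|\,|Q(\xi_r)| .
\end{equation}

Finally let $F_0(v)=\bigl(\sin(Dv/2)/(D\sin(v/2))\bigr)^6$ and
$$\pi_x(2\cos\theta)=F_0(\theta-\theta(x))+F_0(\theta+\theta(x)).$$
This polynomial has degree at most $3D$. It satisfies $\pi_x(x)\ge1$ and
$$0\le\pi_x(\xi_r)\le C\bigl(1+D|\theta(x)-\theta(\xi_r)|\bigr)^{-k}\le C\bigl(\omega_D(x)/|r|\bigr)^k.$$
Apply \eqref{unweighted} to $Q=q\pi_x$.
\end{proof}

The second lemma realizes a prescribed change of the first $D$ power sums by an actual displacement of points.

\begin{lemma}\label{realize}
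There is an absolute $c_2>0$ such that the following holds. Let the spectrum be $(D,\alpha)$-regular, and let $x\in\R^n$ satisfy $|\theta(x_j)-\theta_r|\le h/6$ for $j\in B_r$. Let $k\in\{3,6\}$ and $0<b\le c_2\eta(L/D)^2$. Let $\Phi$ be a linear functional on the real polynomials of degree at most $D$ with
$$|\Phi(q)|\le b\sup_{E_{2\alpha}}|q'|\,\omega_D^{-k}.$$
Then there is $u\in\R^n$, supported on $\bigcup_rB_r$, such that
$$\sum_j\bigl(q(x_j+u_j)-q(x_j)\bigr)=\Phi(q)\qquad(\deg q\le D).$$
For $j\in B_r$ it satisfies $|u_j|\le Cb\mu^{-1}|r|^{1-k}$ and $|\theta(x_j+u_j)-\theta_r|\le h/4$.
\end{lemma}

\begin{proof}
Put $w_j=Cb\mu^{-1}|r|^{1-k}$ for $j\in B_r$, with $C$ from Lemma \ref{sampling}, and $w_j=0$ for all other $j$. By \eqref{scales}, $w_j\le C'c_2\vartheta/D$. So for small $c_2$, every $u$ with $|u_j|\le2w_j$ satisfies the stated condition on angles.

Fix such a $u$, and choose one index $j(r)$ from each $B_r$. By Lemma \ref{sampling} and the Hahn--Banach theorem,
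$$\Phi(q)=\sum_rc_r\,q'(x_{j(r)}+u_{j(r)})\quad\text{with }|c_r|\le Cb|r|^{1-k}.$$
Averaging over $\mu$ disjoint choices gives a vector $v$ with
\begin{equation}\label{velocity}
\Phi(q)=\sum_jv_j\,q'(x_j+u_j),\qquad|v_j|\le w_j .
\end{equation}
Lemma \ref{sampling} also shows that no nonzero polynomial of degree less than $D$ vanishes at all these points. Hence the first $D$ power sums, as functions of the coordinates in $\bigcup_rB_r$, have a surjective differential at $x+u$.

Consider the pairs $(\tau,u)$ with $0\le\tau\le1$ and $|u_j|\le2\tau w_j$ such that $u$ realizes $\tau\Phi$. They form a compact set containing $(0,0)$. Take a pair with maximal $\tau$. If $\tau<1$, then \eqref{velocity} and the implicit function theorem give vectors $u+\delta v+o(\delta)$, supported on $\bigcup_rB_r$, that realize $(\tau+\delta)\Phi$ for small $\delta>0$. They obey the required bounds, which is a contradiction. So $\tau=1$.
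\end{proof}

Taking the lexicographically smallest solution makes $u$ a measurable function of the data.

\begin{proof}[Proof of Proposition \ref{prop}]
{\it Step 1: a small amount of noise.} Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ carry the GUE spectrum, let $U$ be Haar unitary, and let $\Xi$ have law $\gamma$, all independent. Write $\Xi_{jj}=(g_j+g_j')/\sqrt{2n}$ with independent standard Gaussian vectors $g,g'$. Put
$$\kappa=\eta\ell^{-7},\qquad t=2n\kappa^2\to0,\qquad H=\frac{\Lambda+\sqrt t\,\Xi}{\sqrt{1+t}},\qquad x=\lambda+\kappa g .$$
Then $W'=U\Lambda U^*$ and $W''=UHU^*$ are jointly Gaussian with law $\gamma$ and correlation $(1+t)^{-1/2}$. The diagonal of $\sqrt{1+t}\,H$ is $x+\kappa g'$.

Consider the following conditions.
\begin{itemize}
\item[(E1)] The spectrum is $(J,\vartheta/4)$-regular and $(D,\vartheta/10)$-regular.
\item[(E2)] The interval $[y-40K\eta,\,y-2\eta]$ contains at least $\lceil2K\rceil$ eigenvalues.
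\item[(E3)] $\kappa|g_j|\le\eta\sin\theta(\lambda_j)/(2\vartheta)$ whenever $\lambda_j\in E_{\vartheta/20}$.
\end{itemize}
Each has probability $1-o(1)$. For (E1) this is \eqref{reg}. For (E2) it follows from (G1), because the expected number is at least $12K$. By (G2), (E3) fails with probability at most $C\sum_{k\ge0}8^ks\exp(-c4^k\ell^{14})\to0$. Under (E3) the angles of $x_j$ and $\lambda_j$ differ by $O(1/L)$ for these $j$. So Lemma \ref{realize} applies to $x$ at both degrees.

{\it Step 2: the displacements.} Assume (E1)--(E3). Take the first $\lceil2K\rceil$ indices from (E2), call them {\it targets}, and put $u^{(1)}_j=50K\eta$ for them. If $c_3$ is small, all angles in $[y-50K\eta,y+50K\eta]$ are within $1/(4000J)$ of $\vartheta$. So no target belongs to a block $B_r$ at degree $J$. The functional
$$\Phi(q)=-\sum_{j\text{ target}}\bigl(q(x_j+50K\eta)-q(x_j)\bigr)$$
satisfies the bound in Lemma \ref{realize} at degree $J$, with $\alpha=\vartheta/4$, $k=6$ and $b=CK^2\eta$. For small $c_3$ we have $b\le c_2\eta(L/J)^2$. The lemma then defines the other coordinates of $u^{(1)}$, and we obtain
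\begin{gather}
\Delta(q):=\sum_j\bigl(q(x_j+u_j^{(1)})-q(x_j)\bigr)=0\qquad(\deg q\le J),\label{invisible}\\
\sum_{j:\,u_j^{(1)}\ne0}|u_j^{(1)}|\,\max_{I_j}\omega_J^3\le CK^2\eta .\label{size}
\end{gather}
Here $I_j\subset E_{\vartheta/5}$ is the segment between $x_j$ and $x_j+u^{(1)}_j$.

Let $\tau_0=\ell^{-14}$ and $0\le\tau\le\tau_0$. We have $\omega_D\le(D/J)\omega_J\le CK\omega_J$. By \eqref{size}, the functional $\tau\Delta$ satisfies the hypothesis of Lemma \ref{realize} at degree $D$, with $\alpha=\vartheta/10$, $k=3$ and $b=C\tau_0\ell^5\eta$. We get vectors $u^{(\tau)}$ with
\begin{equation}\label{affine}
\sum_jq(x_j+u^{(\tau)}_j)=\sum_jq(x_j)+\tau\Delta(q)\qquad(\deg q\le D).
\end{equation}
They satisfy $|u_j^{(\tau)}|\le\kappa\beta_j$, where the $\beta_j\ge0$ depend only on $\lambda$ and $\sum_j\beta_j\le1/\ell$. Note that \eqref{affine} holds for $\tau=1$ as well.

Let $\mathcal E$ be the event that (E1)--(E3) hold and $\sum_j\beta_j|g_j|\le1$. Then $P(\mathcal E)\to1$. Off $\mathcal E$, set all $u^{(\tau)}$ and $\Delta$ equal to zero. For $\tau\in[0,\tau_0]\cup\{1\}$ let
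$$V^{(\tau)}=\frac{\diag(u^{(\tau)})}{\sqrt{1+t}},\qquad \nu_\tau=\text{law of }U(H+V^{(\tau)})U^*.$$

{\it Step 3: densities.} Given $\lambda$ and $g$, adding $V^{(\tau)}$ amounts to translating $g'$ by $v=u^{(\tau)}/\kappa$. For $\tau=1$ we have $|v|\le C\ell^9$ by \eqref{size}. The Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{L2}
\|d\nu_1/d\gamma\|_2\le\exp(C\ell^{18}).
\end{equation}
For $\tau\le\tau_0$ we always have $\langle g',v\rangle\le1+\sum_j\beta_j|g_j'-g_j|$. Moreover $g'-g$ is independent of $g+g'$. Hence, conditionally on $\lambda$ and for every measurable $F\ge0$,
\begin{align*}
\E F(g+g'+v)&=\E\bigl[F(g+g')\,e^{\langle g',v\rangle-|v|^2/2}\bigr]\\
&\le\E F(g+g')\cdot\E\, e^{1+\sum_j\beta_j|g'_j-g_j|}\le C\,\E F(g+g').
\end{align*}
The last step uses convexity and $\sum_j\beta_j\le1$. Therefore
\begin{equation}\label{Linf}
\nu_\tau\le C\gamma\qquad(0\le\tau\le\tau_0).
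\end{equation}

{\it Step 4: extrapolation.} Let $p$ be a polynomial of degree at most $D$ in the entries. Average $p(U(H+V^{(\tau)})U^*)$ over $U$, $g'$ and the off-diagonal part of $\Xi$. The result is $\bar p(x+u^{(\tau)})$, where $\bar p$ is a fixed symmetric polynomial of degree at most $D$. Expand $\bar p$ in products of power sums. Each product has at most $m$ factors of degree greater than $J$. By \eqref{invisible} and \eqref{affine}, $\int p\,d\nu_\tau$ is thus a polynomial in $\tau$ of degree at most $m$.

If $m=0$, its value at $\tau=0$ is $\int p\,d\gamma$, and we take $\nu=\nu_1$. If $m\ge1$, put $\tau^{(k)}=k\tau_0/m$ for $0\le k\le m$. Lagrange's formula gives coefficients $\zeta_k$, independent of $p$, with
$$\int p\,d\nu_1=\sum_{k=0}^m\zeta_k\int p\,d\nu_{\tau^{(k)}},\qquad
\sum_{k=0}^m|\zeta_k|\le\sum_{k=0}^m\frac{(m/\tau_0)^m}{k!\,(m-k)!}\le\Bigl(\frac{2e}{\tau_0}\Bigr)^m .$$
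Define
$$\nu=\gamma+\ell^{-15m}\Bigl(\nu_1-\sum_k\zeta_k\nu_{\tau^{(k)}}\Bigr).$$
This measure has the same moments as $\gamma$ up to degree $D$. By \eqref{Linf}, $\ell^{-15m}\nu_1\le\nu\le2\gamma+\nu_1$ for large $n$, so it is a probability measure. In both cases \eqref{L2} and $D\gg\ell^{18}$ complete the proof of (1).

{\it Step 5: the noise does not undo the displacement.} Put $V=V^{(1)}$ and $\widetilde W=U(H+V)U^*$. By \eqref{size}, $\|V\|\le\|V\|_{\HS}\le C\ell^2\eta$, which is the first claim of (2).

Let $f(u)=f_0((u-y)/\eta)$, where $f_0$ is smooth and nondecreasing, with $f_0=0$ on $(-\infty,1]$ and $f_0=1$ on $[2,\infty)$. On $\mathcal E$, adding $V$ to $\Lambda$ carries the targets from below $y$ to above $y+2\eta$. Every other eigenvalue that moves stays near a nonzero site at degree $J$, hence on one side of $[y,y+2\eta]$. Thus
\begin{equation}\label{gain}
\tr f(\Lambda+V)\ge\tr f(\Lambda)+2K\ge N_y(\Lambda)-N_{[y,y+2\eta]}(\Lambda)+2K\quad\text{on }\mathcal E .
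\end{equation}

Let $z=y+\mathrm i\eta$ and $G(A)=(A-z)^{-1}$. We have $\|G(A)\|_{\HS}^2=\eta^{-1}\operatorname{Im}\tr G(A)$, and the Stieltjes transform of $\varrho$ has imaginary part $O(\vartheta)$ at $z$. So (G4) gives $\E\|G(W')\|_{\HS}^4\le C\eta^{-4}$. The Hermite expansion shows that
$$\E|F(W'')-F(W')|^2\le\frac tn\,\E|\nabla F(W')|^2$$
for smooth, possibly vector-valued, Lipschitz functions $F$. For $F=G$ we have $|\nabla F|^2=\|G\|_{\HS}^4$. For $F=\tr f$ we have $|\nabla F|^2=\tr f'^2\le C\|G\|_{\HS}^2$. Hence
\begin{equation}\label{stable}
\E\|G(H)-G(\Lambda)\|_{\HS}^2\le\frac{C\kappa^2}{\eta^4},\qquad\E|\tr f(H)-\tr f(\Lambda)|^2\le\frac{C\kappa^2}{\eta^2}.
\end{equation}

Since $f_0'$ is Lipschitz and compactly supported, $|f'(u)-f'(u')|\le C|(u-z)^{-1}-(u'-z)^{-1}|$ for real $u,u'$. Expanding in the two eigenbases gives $\|f'(A)-f'(B)\|_{\HS}\le C\|G(A)-G(B)\|_{\HS}$ for Hermitian $A,B$. For $0\le r\le1$,
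$$G(H+rV)-G(\Lambda+rV)=\bigl(1-rG(H+rV)V\bigr)\bigl(G(H)-G(\Lambda)\bigr)\bigl(1-rVG(\Lambda+rV)\bigr),$$
and the outer factors have norm at most $1+\|V\|/\eta\le C\ell^2$. Now use
$$\tr f(A+V)-\tr f(A)=\int_0^1\tr\bigl(Vf'(A+rV)\bigr)\,dr$$
for $A=H$ and for $A=\Lambda$. Together with \eqref{stable}, this yields
$$\E|\tr f(H+V)-\tr f(\Lambda+V)|\le C\ell^6\kappa/\eta\to0 .$$
Finally, $N_{y+\eta}(\widetilde W)\ge\tr f(H+V)$, $\E N_{[y,y+2\eta]}(\Lambda)\le C$ and $K\to\infty$. So \eqref{gain} proves (2).
\end{proof}

\section{From matching moments to independent entries}

Matching moments is weaker than $d$-wise independence. We first use unitary invariance to show that small principal submatrices under $\nu$ are extremely close to Gaussian. We then remove the remaining error, following the idea of Alon, Goldreich and Mansour \cite{AGM} for almost $k$-wise independent bits.

\begin{lemma}\label{minor}
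Let $\varphi\in L^2(\gamma)$ be a unitarily invariant probability density such that $\varphi\gamma$ matches the GUE to degree $D$. Let $\mathcal F$ be generated by an $r\times r$ principal submatrix. Then
$$\|\E_\gamma[\varphi\mid\mathcal F]-1\|_2\le\Bigl(\frac{r+D}n\Bigr)^{D/2}\|\varphi\|_2 .$$
\end{lemma}

\begin{proof}
The chaos expansion is $\varphi=1+\sum_{k>D}\varphi_k$. Identify $\varphi_k$ isometrically with a tensor in
$$(\C^{n\times n})^{\otimes k}=(\C^n)^{\otimes k}\otimes(\overline{\C^n})^{\otimes k}.$$
Let $\Pi$ be the projection onto the $r$ coordinates. The conditional expectation acts as $\Pi^{\otimes k}\otimes\overline\Pi^{\otimes k}$, and this projection is at most $\Pi^{\otimes D}\otimes\mathrm{Id}$. Since $\varphi_k$ is invariant, we may replace $\Pi$ by $U\Pi U^*$ and average over Haar measure. Hence
$$\|\E_\gamma[\varphi_k\mid\mathcal F]\|_2^2\le\bigl\|\E(U\Pi U^*)^{\otimes D}\bigr\|\,\|\varphi_k\|_2^2 .$$
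The averaged operator commutes with the actions of the unitary and the symmetric group on $(\C^n)^{\otimes D}$. By Schur--Weyl duality, it acts on the component indexed by a partition $\pi$ of $D$ as the ratio of Schur polynomials $s_\pi(1^r)/s_\pi(1^n)$. This ratio vanishes if $\pi$ has more than $r$ rows. Otherwise the hook-content formula \cite[I.3, Example 4]{Ma} evaluates it as
$$\prod_{(j,l)\in\pi}\frac{r+l-j}{n+l-j}\le\Bigl(\frac{r+D}n\Bigr)^D.$$
Summing over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Apply Proposition \ref{prop} with $D=\max(\lceil70/\varepsilon\rceil d,J)$. Then $m\le\lfloor C_\varepsilon dK/L\rfloor$ with $C_\varepsilon=\lceil70/\varepsilon\rceil/c_3$. Let $\varphi$ and $\varphi^{(1)}$ be the densities of $\nu$ and $\nu_1$ with respect to $\gamma$.

Any $d$ entries lie in a principal submatrix of size $2d\le D$. Also $2D\le L\le n^{1-2\varepsilon/3}$. By Lemma \ref{minor}, the conditional expectation of $\varphi$ given any $d$ entries is within $e^D(2D/n)^{D/2}\le n^{-\varepsilon D/5}\le n^{-14d}$ of $1$ in $L^2(\gamma)$.

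Divide the range of each entry into $n^{20}$ boxes of equal Gaussian probability. Use quantile intervals on the diagonal, and products of quantile intervals of probability $n^{-10}$ off the diagonal. Let a bar denote conditional expectation under $\gamma$ given the boxes of all entries. Let $\bar\varphi=\sum_S\bar\varphi_S$ be the Hoeffding decomposition, indexed by the sets $S$ of entries on or above the diagonal. For $S\ne\emptyset$,
$$\bar\varphi_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\bigl(\E_\gamma[\bar\varphi\mid S']-1\bigr).$$
For a function of the boxes of $d$ entries, the supremum norm is at most $n^{10d}$ times the $L^2$ norm. So $\psi=\sum_{1\le|S|\le d}\bar\varphi_S$ satisfies
$$\|\psi\|_\infty\le n^{2d}\,2^d\,n^{10d}\,n^{-14d}\le1/n.$$
Let $W_n$ have the density
$$\varphi^*=\frac{\bar\varphi-\psi+1/n}{1+1/n}\ \ge\ \frac{\ell^{-15m}}{1+1/n}\,\overline{\varphi^{(1)}}$$
with respect to $\gamma$. Its Hoeffding components of orders $1,\dots,d$ vanish. So any $d$ entries have exactly their joint GUE law, that is, $W_n\in\mathcal G(n,d)$.

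A matrix $\widehat W$ with density $\overline{\varphi^{(1)}}$ is obtained from $\widetilde W$ by resampling each entry inside its box. We have $\|\widetilde W-W''\|\le C\ell^2\eta\ll n^{-1/2}$. So with probability $1-o(1)$, all standardized real coordinates of $\widetilde W$ are at most $\sqrt{6\log n}$ in absolute value. The quantile intervals that contain such points have length $O(n^{-7})$. On this event $\|\widehat W-\widetilde W\|\le\eta$, and Weyl's inequality gives $N_y(\widehat W)\ge N_{y+\eta}(\widetilde W)$. By Proposition \ref{prop}(2),
$$P\bigl(N_y(\widehat W)\ge z+K\bigr)\ge P\bigl(N_y(W_n')\ge z\bigr)-o(1)$$
uniformly in $z$. The lower bound on $\varphi^*$ now gives \eqref{lower}.
\end{proof}

\section{Local moderate deviations under limited independence}

We turn to single eigenvalues, using their relation to the counting function as in \cite{Gu,DE}. Define $y(i)$ by $n\varrho([y(i),2])=i$. Put $\sigma_i^2=\log i/(2\pi^2)$ and
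$$Z_{n,i}:=\frac{n\varrho(y(i))}{\sigma_i}\bigl(\lambda_{n-i}(W_n)-y(i)\bigr).$$
The scale is asymptotic to the one in \cite[Section 3]{DE}. We center at the exact quantile. The approximation $2-(3\pi i/2n)^{2/3}$ used there differs from it by order $i^{5/3}n^{-2/3}$ spacings, so the two can be interchanged when $i=O(n^{2/5})$.

\begin{theorem}\label{local}
Fix $\varepsilon\in(0,1)$ and let $1\ll i\le n^{1-\varepsilon}$.
\begin{enumerate}
\item $Z_{n,i}\to N(0,1)_\R$ holds for every sequence $W_n\in\mathcal G(n,d_n)$ if and only if $d_n\gg n^{1/3}i^{2/3}/\sqrt{\log i}$.
\item Let $1\ll a_n\ll\sqrt{\log i}$. Then $(Z_{n,i}/a_n)_n$ satisfies the MDP for every sequence $W_n\in\mathcal G(n,d_n)$ if and only if $d_n\gg d^*(i,a_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a=1$ in case (1). For fixed $x\in\R$ let
$$y_x=y(i)+\frac{xa\sigma_i}{n\varrho(y(i))},\qquad s_x=n\varrho([y_x,2])=i-xa\sigma_i+o(1).$$
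Then $d^*(s_x,a)\sim d^*(i,a)$, and
\begin{equation}\label{relation}
\{Z_{n,i}\ge xa\}=\{N_{y_x}\ge i+1\}=\{N_{y_x}\ge s_x+K_x\},
\end{equation}
where $K_x=i+1-s_x=(x+o(1))a\sigma_i$.

If $d\gg d^*(i,a)$, apply Theorem \ref{main} at $y_x$, with $\varepsilon/2$ in place of $\varepsilon$. This gives the CLT in case (1). In case (2) it gives the limit $-x^2/2$ for $a^{-2}\log P(Z_{n,i}\ge xa)$ when $x>0$, and for $a^{-2}\log P(Z_{n,i}<xa)$ when $x<0$. These tail limits imply the MDP.

Conversely, in the proof of necessity in Section 2 the choice of $x>0$ depended only on $C_0$ and $\varepsilon$. Make the same choice, and apply Theorem \ref{example} with $y=y_x$, $z=s_x$ and $K=K_x$. By \eqref{relation}, the same contradictions follow.
\end{proof}

\section{Further random matrix ensembles}

The restriction $s\le n^{1-\varepsilon}$ was used only in Section 5. Sections 3 and 4 therefore also determine how many mixed moments can replace independence altogether, throughout the edge regime.

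\begin{theorem}
Replace $\mathcal G(n,d_n)$ by the class of all random Hermitian matrices that match the GUE to degree $d_n$. Then Theorems \ref{main} and \ref{local} hold for all $1\ll s\ll n$, respectively $1\ll i\ll n$. The counterexamples can be chosen unitarily invariant.
\end{theorem}

\begin{proof}
Sufficiency was proved for this class in Section 3. Proposition \ref{prop} with $D=\max(d,J)$ shows that $\nu$ satisfies \eqref{lower} with $1/c_3$ in place of $C_\varepsilon$. The deductions in Sections 2 and 6 are unchanged.
\end{proof}

The matrices of Theorem \ref{example} have exactly Gaussian atoms. They thus meet all the conditions on the atom distributions in the universal results \cite[Theorems 4.2 and 5.1]{DE}. For $1\ll s\le n^{1-\varepsilon}$, joint independence in those results cannot be replaced by $d$-wise independence unless $d\gg d^*(s,a_n)$. We have not proved that this amount of independence suffices for non-Gaussian atoms, and we have not treated real symmetric or quaternion matrices.

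\end{document}
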